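\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\full}{\mathrm{FULL}}
\newcommand{\blind}{\mathrm{BLIND}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rew}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\title{The Computational Complexity of\\ Contextual Learning for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual value distribution, a value depends on an observed context $x$ and a hidden random weight vector $v$. We determine which stochastic optimization problems can be solved efficiently from samples when the value is $\langle v,x\rangle$. Under mild regularity conditions, a problem can be learned with effort polynomial in the dimension $d$ and in $1/\epsilon$ if and only if finitely many moments determine its optimal policy. If $k$ moments are needed, the statistical query complexity is $\Theta(d^k)$. We also settle how well an efficient learner can approximate Optimal Stopping with $n$ values: the best ratio is $\Theta(1/\log n)$, and linear regression attains it. For Single-item Revenue Maximization, Pandora's Box and Optimal Stopping, a small constant additive error takes $d^{\Theta(\log n)}$ statistical queries. The statistical query bounds are unconditional. The dichotomy and the approximation threshold extend to all algorithms if learning sparse parities with noise is hard.
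\end{abstract}

\section{Introduction}

Stochastic optimization turns knowledge of distributions into decisions, such as which price to post or when to stop searching. This knowledge usually comes from data that were collected under different circumstances. \citet{HK} introduced a general model for this situation. A value is $f(v,x)$, where the function $f$ is known, the context $x$ is observed, and the weight vector $v$ is drawn from an unknown distribution and never revealed. Their aim is one efficient method that turns such samples into near-optimal policies for many problems.

For linear $f$, one efficient method is regression. The $j$-th moment of the value is a polynomial of degree $j$ in the context, so any fixed number of moments can be learned. But the optimal price, for example, is not a function of a few moments. This leads to our question:
\begin{quote}
Which contextual stochastic optimization problems can be learned efficiently? Is there any problem for which an efficient learner exists although moments do not suffice?
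\end{quote}

Heuser and Kesselheim answer the second question affirmatively. They minimize a capped squared loss over the atoms of a candidate weight distribution and treat this as a convex program. However, the loss is not convex in the atoms. For $f(v,x)=vx$, a single atom $v$, the sample $(1,1)$ and the caps $\{0,\frac12\}$, it equals $(1-v)^2+(1-\max\{\frac12,v\})^2$. Its slope drops from $-1$ to $-2$ at $v=\frac12$.

Our main finding is that a different loss would not help. Already for linear $f$, the efficiently learnable problems are exactly those that regression on moments solves.

\subsection{A Motivating Problem: Pricing with Additive Components}

Let a context consist of $N$ uniformly random binary attributes, with one coordinate for each setting of each attribute. Only an unknown set of $r$ attributes matters. A buyer has a type $u\in\{0,1\}^r$, and her value is $1/r$ times the number of relevant attributes that differ from $u$. This value is linear in the context, with nonnegative weights.

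Suppose that $u$ is a uniformly random string of even weight. Then the value has distribution $P_r^b$, where $b$ is the parity of the relevant attributes and $P_r^b$ is the law of $|w|/r$ for a uniform $w\in\{0,1\}^r$ of parity $b$. The distributions $P_r^0$ and $P_r^1$ have the same first $r-1$ moments. Yet, after adding some buyers with constant values, they have different optimal prices (Appendix~\ref{app:examples}). A seller who prices well therefore predicts a hidden parity from noisy observations.

\subsection{Main Results and Techniques}

\textbf{A dichotomy for all regular problems.} The \emph{moment degree} $k^*$ of a problem is the number of moments of each distribution that are needed to choose an optimal policy. It is a property of the problem without contexts. Theorem~\ref{thm:dichotomy} shows that it is exactly the exponent of the contextual problem: $O(d^{k^*})$ statistical queries suffice for any fixed error, and $\Omega(d^{k^*})$ are necessary for small error. If $k^*$ is finite, there is a learner with running time polynomial in $d$ and $1/\epsilon$. If it is infinite, such a learner would find noisy $r$-sparse parities in time $N^{O(1)}$, with an exponent independent of $r$. We assume neither monotonicity nor any particular form of the policies. Optimal Stopping with two values has $k^*=1$. With three values it has $k^*=\infty$, as does pricing for a single buyer.

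The proof studies $\opt$ as a function of one marginal whose first $k$ moments are held fixed. If this function is always affine, one policy serves all distributions with these moments, and we can compute it. Otherwise the function is strictly convex across some short segment. We write the direction of this segment as a combination of finite differences and realize each of them by a population as in the example above.

\textbf{No constant-factor approximations.} Without contexts, one sample per distribution gives a $\frac12$-approximation for Optimal Stopping \citep{RWW}. With linear contexts, we show that efficient learners obtain only an $O(1/\log n)$ fraction of the optimal policy's reward (Theorem~\ref{thm:hard}). Regression on the means matches this. The same lower bound holds for Single-item Revenue Maximization, where ignoring the samples turns out to be optimal up to a constant factor. For Pandora's Box the fraction is $n^{-\Omega(1)}$. The constants depend on the exponent of the learner's running time. The idea is to encrypt in the context which variables occasionally take a very high value. The values are independent given the context, but an efficient learner faces them as if they were correlated.

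\textbf{Near-optimal policies in quasi-polynomial time.} All three problems can be learned to additive error $\epsilon$ in time $d^{O(\log(n/\epsilon)/\epsilon)}$ (Theorem~\ref{thm:alg}). For every small constant $\epsilon$, the exponent $\log n$ is optimal for statistical queries. For learning one contextual distribution in L\'evy distance, the optimal exponent is $1/\epsilon$ up to a logarithmic factor (Theorem~\ref{thm:levy}).

Each lower bound is unconditional for statistical queries. For general algorithms we give reductions from sparse parities with noise. These are weaker in two respects: the reduction in Theorem~\ref{thm:hard} uses weights of both signs, and at constant error it gives the exponent $\sqrt{\log n}$ in place of $\log n$. All the barriers are computational. Each hard family has polynomially many members, so $O(\log d)$ samples and exhaustive search would solve it.

\subsection{Related Work and Additional Background}

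\textbf{Learning policies from samples} is well understood without contexts \citep{DHP,GHZ,GHTZ,JKMS}. Efficient contextual algorithms assume that the optimal thresholds are themselves a parametric function of the context \citep{ACGPT}, or that the context only shifts a fixed noise distribution \citep{LCWLR}. \citet{LNOPZ} study online pricing with random linear types and give statistically efficient but computationally inefficient algorithms. We know of no earlier computational lower bound in the model of \citet{HK}.

\textbf{Optimization with known moments} goes back to \citet{Scarf}; see \citet{ADMW} for auctions. \citet{CCLVZ} show that moments give the ratio $\Theta(1/\log n)$ in Optimal Stopping, and \citet{CRZ} study limits of moment-based policies more broadly. In these works the restriction to moments is an assumption. Our learners see full samples, and the restriction arises from computation. Estimating moments by regression is classical for random coefficient models \citep{BH}.

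\textbf{Hardness of learning} supplies our tools. The statistical query argument follows \citet{BFJKMR} and \citet{FPV}. Sparse parities are a standard source of hardness for real-valued learning \citep{GKKT}, and they appear in mixtures of subcubes \citep{CM}. Embedding a parity by a low-degree polynomial follows \citet{Daniely}. Moment matching characterizes agnostic learning under uniform and Gaussian marginals \citep{DFTWW,DKPZ}. Those results concern a fixed prediction loss and arbitrary labels. Here the model holds exactly, and the classification is over optimization problems.

\section{Problem Statement}

A stochastic optimization problem $A$ on $n$ values is a set of possibly randomized policies. A policy $\pi$ earns a reward in $[-B,B]$, and $\pi(y)$ denotes its expected reward on $y\in[0,1]^n$. For a product distribution $D=D_1\times\dots\times D_n$, let $\rew_D(\pi)=\ex_{y\sim D}[\pi(y)]$ and $\opt(D)=\sup_\pi\rew_D(\pi)$. Both change by at most $2B$ times the total variation distance when $D$ changes. Moreover, $\opt$ is convex in each $D_i$.

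An \textbf{instance} consists of a context distribution $X$ on $[0,1]^d$, where $d\ge2$, and weight distributions $V_1,\dots,V_n$ on $[-1,1]^d$. A sample is $(x,y)$ with $x\sim X$ and $y_i=\langle v_i,x\rangle$ for independent $v_i\sim V_i$. We require $y\in[0,1]^n$ almost surely and write $D_x$ for the law of $y$ given $x$. An instance is \textbf{normalized} if always $v_i\ge0$ and $\|v_i\|_1\le1$.

Normalized instances belong to the linear case of \citet{HK}. General instances belong to their model with $f(v,x)=\max\{0,\langle 2v-\ind,x\rangle\}$. Our algorithms use only the pairs $(x,y_i)$, while our lower bounds allow the learner to see all $n$ values in each context.

A learner first processes samples. It then receives a fresh context $x$ and executes a policy $\pi_x$. Its running time covers both phases, and it executes a feasible policy on every input. It is a \textbf{$(\beta,\epsilon)$-learner} if on every instance
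\[
\ex[\rew_{D_x}(\pi_x)]\ \ge\ \beta\,\ex[\opt(D_x)]-\epsilon .
\]
A guarantee for all but a $\delta$ fraction of contexts implies this one, with $2B\delta$ added to $\epsilon$. Conversely, by Markov's inequality, a $(1,\epsilon\delta)$-learner is $\epsilon$-optimal with probability $1-\delta$.

A \textbf{statistical query (SQ) learner} \citep{Kearns} sees no samples. Before receiving the fresh context, it adaptively chooses $q$ functions $\phi(x,y)\in[-1,1]$ and obtains their expectations up to an adversarial error $\tau$. Its computation is unrestricted, and its \emph{cost} is $q/\tau^2$. In lower bounds, $d\to\infty$ while the problem and the accuracy are fixed. Hence they also apply to learners with an arbitrary dependence on $n$ and $\epsilon$.

In the \textbf{$r$-sparse parity problem} one must find a hidden set of $r$ coordinates. One sees uniform strings $z\in\{0,1\}^N$, each labeled by the parity of these coordinates, with labels flipped independently with probability $\eta$. Let $s(r)$ be the infimum of all $s$ such that, for some constant $\eta\in(0,\frac12)$, this can be done in time $O(N^s)$. The algorithms we know of have exponents linear in $r$ at every constant noise rate \citep{GRV,Valiant}. The assumption $s(r)=\Omega(r)$ is the usual one \citep{GKKT}, taken uniformly in the noise rate. Our dichotomy needs only that $s$ is unbounded.

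\section{Learning Moments from Samples}

All our algorithms start with the following regression step. The proof is a Frank--Wolfe iteration with inexact gradients; see \citet{FGV} for first-order methods with statistical queries.

\begin{lemma}\label{lem:moments}
Let $W=1$ for normalized instances and $W=d^k$ in general. There is an SQ algorithm that finds polynomials $\hat m_{ij}$ such that, with probability $1-\delta$ over $x$,
\[
|\hat m_{ij}(x)-\ex[y_i^j\mid x]|\le\eta\qquad\text{for all } i\le n,\ 1\le j\le k .
\]
Both $q/d^k$ and $1/\tau$ are at most $\poly(n,k,W,1/\eta,1/\delta)$. Using samples, it runs in time $\poly(d^k,n,1/\eta,1/\delta)$ and has failure probability at most $2\delta$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. We have $\ex[y_i^j\mid x]=\langle w^*,x^{\otimes j}\rangle$ for $w^*=\ex[v_i^{\otimes j}]$, and $\|w^*\|_1\le W$. Let $F(w)=\ex[\langle w-w^*,x^{\otimes j}\rangle^2]$ and $\xi=\delta\eta^2/(nk)$. Each coordinate of
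\[
\nabla F(w)=2\,\ex\big[(\langle w,x^{\otimes j}\rangle-y_i^j)\,x^{\otimes j}\big]
\]
is a rescaled query. Start at $w=0$, where $F\le1$. In each step, estimate the gradient to within $\xi/(8W)$ in every coordinate. Let $u$ minimize the inner product with this estimate over $\|u\|_1\le W$. By convexity, $\langle\nabla F(w),u-w\rangle\le-F(w)+\xi/4$. For $\theta=\xi/(16W^2)$ we get
\[
F(w+\theta(u-w))\le(1-\theta)F(w)+\theta\xi/4+4\theta^2W^2=(1-\theta)F(w)+\theta\xi/2 .
\]
So $F\le\xi$ after $\lceil\theta^{-1}\ln(2/\xi)\rceil$ steps. Markov's inequality and a union bound over $i,j$ give the claim. With samples, we answer each query by a fresh empirical average.
\end{proof}

\section{Hiding a Scenario in the Context}

We now develop the tool behind all lower bounds. The context will determine a scenario $b\in\{0,1\}^M$, and the values will have a product distribution $D^b$. Given a prior $\lambda$ on scenarios, define
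\[
\full=\ex_{b\sim\lambda}[\opt(D^b)],\qquad \blind=\sup_\pi\ \ex_{b\sim\lambda}[\rew_{D^b}(\pi)] .
\]
These are the rewards of a player who knows the scenario and of one who does not. Throughout, the $D^b$ have finite support, and all values, probabilities and coefficients are rational.

\begin{definition}
A \textbf{scheme of order $t$} is a pair of disjoint nonempty sets $\cH_0,\cH_1\subseteq\Sigma^\ell$ over a finite alphabet such that, under the uniform distribution on either set, any $t-1$ coordinates are uniform. Put $\cH_b=\cH_{b_1}\times\dots\times\cH_{b_M}$.

The family $(D^b)$ has a \textbf{realization of degree $c\ge1$} over the scheme if for each $i$ there is a finitely supported random function $G_i$ on $\Sigma^{M\ell}$ with two properties:
\begin{enumerate}
\item $G_i$ is always a linear combination of indicators $\ind[h_S=\sigma]$ with $|S|\le c$.
\item For every $b$ and every fixed $h\in\cH_b$, the law of $G_i(h)$ is $D_i^b$.
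\end{enumerate}
The realization is \textbf{normalized} if the coefficients are always nonnegative with sum at most $1$.
\end{definition}

The \emph{$r$-parity scheme} consists of the even and the odd strings in $\{0,1\}^r$ and has order $r$. Constants in $[0,1]$ have normalized realizations, using $S=\emptyset$. Taking mixtures and scaling by a factor in $[0,1]$ preserve both degree and normalization.

\begin{lemma}\label{lem:hide}
Let $(D^b)$ have a realization of degree $c$ over a scheme of order $t$. Fix a prior and $\zeta>0$. For every large $N$ there is a set of instances of dimension $d=O(N^c)$, normalized if the realization is, in which $\ex[\opt(D_x)]\ge\full-\zeta$ and every $D_x$ is within total variation distance $\zeta$ of some $D^b$. Suppose that a learner earns at least $\blind+\zeta$ in expectation on all of them.
\begin{enumerate}
\item[(a)] If it is an SQ learner, its cost is $\Omega(N^t)$.
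\item[(b)] If the scheme is the $r$-parity scheme and the learner runs in time $O(d^k)$, then $s(r)\le c(k+1)+2$.
\end{enumerate}
In particular, (a) and (b) hold for every $(\beta,\epsilon)$-learner with $\beta\cdot\full-\epsilon>\blind$.
\end{lemma}

\begin{proof}
Let $Y\subseteq[0,1]$ be the finite set of values that occur. Mix $\lambda$ with a little of the uniform distribution on scenarios, and mix each $D_i^b$ with a little of the uniform distribution on $Y$. The family remains realizable. If the mixing weight is small enough, each $D^b$ moves by at most $\zeta$, and $\full$ and $\blind$ change by at most $\zeta/2$. From now on we use the perturbed family. The learner beats its $\blind$ by $\zeta/2$, and the joint law $\mu(b,y)=\lambda(b)D^b(y)$ is positive on $\{0,1\}^M\times Y^n$.

There is one instance for each tuple $T$ of $M\ell$ distinct indices in $[MN]$. To generate a context, draw $b\sim\lambda$ and a uniform $z\in\Sigma^{MN}$ subject to $z_T\in\cH_b$. The context $x$ lists all indicators $\ind[z_S=\sigma]$ with $|S|\le c$. The weight vector $v_i$ holds the coefficients of $z\mapsto G_i(z_T)$. Repeating each coordinate of $x$ a constant number of times brings these coefficients into $[-1,1]$. Then $D_x=D^b$, and $d=O(N^c)$.

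Write $\ex_T$ for expectation over a sample of this instance. Write $\ex_0$ for the \emph{null distribution}, in which $z$ is uniform and independent of $y\sim\sum_b\lambda(b)D^b$. Under the null distribution, every map from contexts to policies earns at most $\blind$.

(a) Fix a query $\phi$ and let $\phi_b(z)=\ex_{y\sim D^b}[\phi(x,y)]$. Take the orthogonal decomposition $\phi_b=\sum_S\phi_{b,S}$ under the uniform distribution. Here $\phi_{b,S}$ depends only on $z_S$ and has mean zero in each of these coordinates, and $\sum_S\|\phi_{b,S}\|_2^2\le1$. Conditioned on $z_T\in\cH_b$, a term with $S\neq\emptyset$ has mean zero unless $S\subseteq T$ and $|S|\ge t$. Each remaining term satisfies $\|\phi_{b,S}\|_\infty^2\le|\Sigma|^{M\ell}\|\phi_{b,S}\|_2^2$. By Cauchy--Schwarz,
\[
(\ex_T\phi-\ex_0\phi)^2\le(2|\Sigma|)^{M\ell}\sum_b\lambda(b)\sum_{S\subseteq T,\ |S|\ge t}\|\phi_{b,S}\|_2^2 .
\]
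A uniformly random $T$ contains $S$ with probability at most $(\ell/N)^{|S|}$. So the left side has average at most $CN^{-t}$ over $T$, for a constant $C$.

Let the oracle return $\ex_0\phi$ whenever this is a valid answer. Fix the learner's coins and consider the run in which all answers are null expectations. The actual run differs from it for at most a $Cq/(\tau^2N^t)$ fraction of all $T$. Apply the same variance bound to $\phi(x,y)=\pi_x(y)/B$, where $\pi$ is the output of the null run. Averaged over $T$ and the coins, the reward is at most
\[
\blind+B\sqrt{CN^{-t}}+2BCq/(\tau^2N^t).
\]
This proves (a).

(b) Let $K_\eta$ be the stochastic matrix that flips each of $M$ bits with probability $\eta$. Since $\mu$ is positive, for a small rational $\eta>0$ the array $\mu'(\cdot,y)=K_\eta^{-1}\mu(\cdot,y)$ is a probability distribution. It has the same $y$-marginal as $\mu$.

Given labeled strings in $\{0,1\}^N$, we simulate a sample as follows. Draw $(b',y)\sim\mu'$. For each $j\le M$, draw strings until one has label $b'_j$. Let $z$ be the concatenation of these $M$ strings, and output its context together with $y$.

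Suppose that the labels are $r$-sparse parities with noise $\eta$. Then the vector $b$ of true parities is $b'$ passed through $K_\eta$, so $(b,y)\sim\mu$. Given $(b,y)$, the string $z$ is uniform subject to these parities. We have thus sampled exactly from the instance whose $T$ consists of $M$ copies of the hidden set. If the labels are independent fair coins, we have sampled from the null distribution.

Run the learner on simulated samples and record its reward on one further sample. The expectations in the two cases differ by at least $\zeta/2$. So $O(\log N)$ repetitions tell them apart with error probability $1/N^2$. Finally, replacing coordinate $i$ of each labeled string by a fresh bit produces the second case exactly when $i$ belongs to the hidden set. Testing all coordinates takes time $O(N^2d^{k+1})$.
\end{proof}

\section{The Moment Dichotomy}

In this section the problem $A$, including $n$, is fixed. Let $\Gamma_L=\{0,1/L,\dots,1\}$, and let $\lfloor\cdot\rfloor_L$ denote rounding down to $\Gamma_L$ in each coordinate. We need only that the problem can be discretized and can be solved when the distributions are known.

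\begin{definition}
The problem is \textbf{regular} if there is a constant $K$ such that for all $L$:
\begin{enumerate}
\item $\opt(\lfloor D\rfloor_L)\ge\opt(D)-K/L$ for every product distribution $D$.
\item Given a product distribution on $\Gamma_L^n$ and $\zeta>0$, a $\zeta$-optimal policy $\pi$ with $\pi(y)\ge\pi(\lfloor y\rfloor_L)-K/L$ for all $y$ can be computed and executed in time polynomial in the input length and $1/\zeta$.
\end{enumerate}
\end{definition}

This covers efficiently solvable problems with Lipschitz rewards. It also covers the three problems of Section~\ref{sec:apps} (Appendix~\ref{app:regular}).

\begin{definition}
The \textbf{moment degree} $k^*\in\{0,1,\dots,\infty\}$ is the least $k$ with the following property. For every $\epsilon>0$ and every product distribution $D$, a single policy is $\epsilon$-optimal for all product distributions whose marginals have the same first $k$ moments as those of $D$.
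\end{definition}

\begin{theorem}\label{thm:dichotomy}
Let $A$ be a regular problem with moment degree $k^*$.
\begin{enumerate}
\item[(a)] If $k^*<\infty$, there is a $(1,\epsilon)$-learner with running time $d^{O(k^*+1)}\poly(1/\epsilon)$. On normalized instances there is also an SQ learner of cost $d^{k^*}\poly(1/\epsilon)$.
\item[(b)] For every integer $1\le r\le k^*$ there is an $\epsilon>0$ such that the following holds, even on normalized instances. Every SQ $(1,\epsilon)$-learner has cost $\Omega(d^r)$, and a $(1,\epsilon)$-learner with running time $O(d^k)$ implies $s(r)\le k+3$.
\end{enumerate}
\end{theorem}

Thus, if $s$ is unbounded, learners with running time $g(\epsilon)\,d^{O(1)}$ exist for some function $g$ exactly when $k^*$ is finite. In that case $g$ is a polynomial.

Call $A$ \emph{$k$-flat} if the following holds for all $L$, all $i$ and all distributions $D_{-i}$ on the grid: the map $D_i\mapsto\opt(D_i\times D_{-i})$ is affine on every set of distributions on $\Gamma_L$ with common first $k$ moments. We treat flat and non-flat problems in turn.

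\subsection{Flat Problems}

\begin{lemma}\label{lem:flat}
Let $A$ be regular and $k$-flat. Given the first $k$ moments of every $D_i$ up to error $\eta$, an $O(\eta)$-optimal policy for $D$ can be computed in time $\poly(1/\eta)$. The constants depend on $A$ and $k$.
\end{lemma}

\begin{proof}
Let $L=(k+1)\lceil1/\eta\rceil$ and $D'=\lfloor D\rfloor_L$. Rounding changes each of the first $k$ moments by at most $\eta$. By linear programming, find distributions $E_i$ on $\Gamma_L$ whose moments are within $2\eta$ of the given ones. The moments of $E_i$ and $D'_i$ then differ by at most $4\eta$.

Let $\Gamma'=\{j/(k+1):0\le j\le k\}\subseteq\Gamma_L$. Since the Vandermonde matrix is invertible, there is a signed measure $\sigma_i$ on $\Gamma'$ with the same moments of order $0,\dots,k$ as $E_i-D'_i$. Its entries have absolute value at most $C_k\eta$, for a constant $C_k\geq1$. Let $U$ be the average of the uniform distributions on $\Gamma_L$ and on $\Gamma'$. Put $\alpha=2(k+1)C_k\eta$, which we may assume is at most $1$, and define
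\[
\bar D_i=(1-\alpha)E_i+\alpha U,\qquad \tilde D_i=(1-\alpha)(D'_i+\sigma_i)+\alpha U .
\]
The algorithm knows $\bar D$. With $\theta=\alpha/(2L+2)$, it uses regularity to compute an $\eta\theta^n$-optimal policy $\pi$ for $\bar D$.

By the choice of $\alpha$, we have $\tilde D_i\ge(1-\alpha)D'_i$. So $\tilde D_i$ is a distribution within total variation distance $\alpha$ of $D'_i$. It has the same first $k$ moments as $\bar D_i$. Every grid point has mass at least $\theta$ under $\bar D_i$. Hence $\bar D_i=\theta\tilde D_i+(1-\theta)Q_i$ for a distribution $Q_i$ that also has these moments.

The regret $\rho(E)=\opt(E)-\rew_E(\pi)$ is nonnegative. By flatness, it is affine in each marginal along these decompositions. Expanding one marginal at a time gives $\rho(\bar D)\ge\theta^n\rho(\tilde D)$, so $\rho(\tilde D)\le\eta$. Therefore $\rho(D')\le\eta+4Bn\alpha$, and regularity yields $\rho(D)\le\eta+4Bn\alpha+2K/L=O(\eta)$.
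\end{proof}

\subsection{Non-flat Problems}

\begin{lemma}\label{lem:nonflat}
If $A$ is not $(r-1)$-flat, there is a family $(D^0,D^1)$ with a normalized realization of degree $1$ over the $r$-parity scheme such that $\full>\blind$ under the uniform prior.
\end{lemma}

\begin{proof}
There are $L$, $i$, $D_{-i}$ and distributions $P,P'$ on $\Gamma_L$ with the same first $r-1$ moments such that, with $\nu=P'-P$, the convex function
\[
\varphi(t)=\opt\big((P+t\nu)\times D_{-i}\big)
\]
satisfies $\varphi(0)+\varphi(1)>2\varphi(\frac12)$. This inequality survives small perturbations, and the moment constraints have rational coefficients. So we may assume that all probabilities are rational and that $P$ and $P'$ have full support.

For every even $m$ there is a $t\in\{1/m,\dots,(m-1)/m\}$ with
\[
\varphi(t-1/m)+\varphi(t+1/m)>2\varphi(t).
\]
Otherwise $\varphi$ would be affine on the multiples of $1/m$, which include $0,\frac12,1$. Put $\bar P=P+t\nu$ and $D^b=(\bar P+(-1)^b\nu/m)\times D_{-i}$. The two scenarios differ in only one marginal, so their average is $\bar P\times D_{-i}$. Hence $\blind=\varphi(t)<\full$. It remains to realize the $i$-th marginal for large $m$; the others are realized by constants.

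The measure $\nu$ annihilates all polynomials of degree below $r$. So its generating polynomial $\sum_j\nu(j/L)w^j$ is divisible by $(1-w)^r$. For $0\le a\le L-r$, let $Q_a^b$ be the law of $(a+|u|)/L$ for a uniform $u\in\{0,1\}^r$ of parity $b$. The measure $\nu_a=(Q_a^0-Q_a^1)/2$ has generating polynomial $2^{-r}w^a(1-w)^r$. Therefore $\nu=\sum_ac_a\nu_a$, with rational $c_a$ that do not depend on $m$. Write $\bar Q_a=(Q_a^0+Q_a^1)/2$.

We define $G_i$ as a mixture. With probability $|c_a|/m$, draw a uniform $u\in\{0,1\}^r$ of even parity if $c_a>0$ and of odd parity otherwise, and set
\[
G_i(h)=\frac1L\Big(a+\sum_{l=1}^r\ind[h_l\ne u_l]\Big).
\]
For every $h$ of parity $b$, this component has law $\bar Q_a+(-1)^b\operatorname{sign}(c_a)\,\nu_a$. With the remaining probability, let $G_i$ be a constant drawn proportionally to $\bar P-\frac1m\sum_a|c_a|\bar Q_a$. This measure is nonnegative for large $m$, because $\bar P\ge\min\{P,P'\}>0$ pointwise. Altogether, $G_i(h)$ has law $\bar P+(-1)^b\nu/m$. Its coefficients are nonnegative with sum at most $1$.
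\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We first show that $A$ is $k$-flat if and only if $k\ge k^*$. If $A$ is $k$-flat, Lemma~\ref{lem:flat} produces near-optimal policies from $k$ moments alone, so $k\ge k^*$. Conversely, let $k\ge k^*$. On each set in the definition of flatness, $\opt$ is within $\epsilon$ of the affine function $\rew(\pi)$ for a single policy $\pi$. This holds for every $\epsilon>0$, so $\opt$ is affine there.

For (a), apply Lemma~\ref{lem:moments} with $k=k^*$ and $\eta,\delta=\Theta(\epsilon)$. Then apply Lemma~\ref{lem:flat} to the moments predicted for the fresh context. If its linear program is infeasible, use an arbitrary policy. For (b), the problem is not $(r-1)$-flat. Apply Lemma~\ref{lem:hide} with $c=1$ to the family from Lemma~\ref{lem:nonflat}, and take $\epsilon<\full-\blind$.
\end{proof}

\section{L\'evy Metric}

We next determine, up to a logarithmic factor in the exponent, the cost of learning a single contextual distribution. Recall that $d_L(D,E)$ is the infimum of all $\epsilon$ such that the distribution functions satisfy $F_D(z-\epsilon)-\epsilon\le F_E(z)\le F_D(z+\epsilon)+\epsilon$ for all $z$.

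\begin{theorem}\label{thm:levy}
Let $n=1$ and $\epsilon\le\frac13$. A distribution $E_x$ with $\Pr[d_L(D_x,E_x)>\epsilon]\le\delta$ can be learned in time $d^{O(\log(1/\epsilon)/\epsilon)}\poly(1/\delta)$. Conversely, let $\delta=\frac14$ and $r=\lfloor1/(3\epsilon)\rfloor$. Even on normalized instances, the SQ cost of this task is $\Omega(d^r)$, and running time $O(d^k)$ implies $s(r)\le k+3$.
\end{theorem}

For later use, we control the horizontal and the vertical error separately. The polynomials below are built as in \citet{DGJSV}.

\begin{lemma}\label{lem:tails}
Let $1/\epsilon$ be an integer and $\zeta\le\frac12$. There is a $k=O(\log(1/\zeta)/\epsilon)$ with the following property. Given the first $k$ moments of a distribution $D$ on $[0,1]$ up to error $2^{-O(k)}$, one can compute in time $2^{O(k)}$ a distribution $E$ on $\Gamma_{1/\epsilon}$ with
\[
\Pr_D[y\ge z+2\epsilon]-4\zeta\ \le\ \Pr_E[y\ge z]\ \le\ \Pr_D[y\ge z]\qquad\text{for all }z .
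\]
\end{lemma}

\begin{proof}
For $1\le j\le1/\epsilon$, take the ramp that rises from $\frac16$ to $\frac56$ on $[j\epsilon,(j+1)\epsilon]$ and is constant elsewhere. By Jackson's theorem, a polynomial of degree $O(1/\epsilon)$ approximates it within $\frac16$ on $[0,1]$. Compose it with $u\mapsto\Pr[\mathrm{Bin}(m,u)>m/2]$ for $m=O(\log(1/\zeta))$. The resulting polynomial $p_j$ maps $[0,1]$ into $[0,1]$. It is at most $\zeta$ up to $j\epsilon$ and at least $1-\zeta$ from $(j+1)\epsilon$ on.

Lagrange interpolation at equally spaced points shows that the coefficients of $p_j$ are $2^{O(k)}$. So the moments give a number $e_j$ within $\zeta$ of $\ex_D[p_j]$, and
\[
\Pr_D[y\ge(j+1)\epsilon]-4\zeta\ \le\ e_j-2\zeta\ \le\ \Pr_D[y\ge j\epsilon].
\]
Define $E$ by $\Pr_E[y\ge j\epsilon]=\max\{0,\max_{j'\ge j}e_{j'}-2\zeta\}$ for $j\ge1$. These numbers obey the same two bounds. For $z\in(0,1]$, apply them with $j=\lceil z/\epsilon\rceil$; other $z$ are trivial.
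\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
The upper bound follows from Lemmas~\ref{lem:moments} and~\ref{lem:tails}. For the lower bound, the introductory example is a normalized realization of $(P_r^0,P_r^1)$ of degree $1$. Consider the problem with two policies, where policy $b$ earns $1$ if $y$ lies in the support of $P_r^b$ and $0$ otherwise. Under the uniform prior, $\blind=\frac12$.

Let $j=\lfloor(r-1)/2\rfloor$. On $[j/r,(j+1)/r)$, the distribution functions of $P_r^0$ and $P_r^1$ are constant and differ by
\[
2^{1-r}\Big|\sum_{i\le j}(-1)^i\binom ri\Big|=2^{1-r}\binom{r-1}{j}\ge\frac1r .
\]
Apply Lemma~\ref{lem:hide} with $\zeta=1/(10r)$. If $d_L(D_x,E_x)\le\epsilon$, then at the midpoint of this interval $F_{E_x}$ is within $\epsilon+\zeta<1/(2r)$ of the distribution function of the true $P_r^b$. This identifies $b$. Playing the corresponding policy earns at least $\frac34(1-\zeta)>\frac12+\zeta$.
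\end{proof}

\section{Applications}\label{sec:apps}

We turn to the three problems considered by \citet{HK}, now with large $n$. In \emph{Single-item Revenue Maximization}, a policy is a dominant-strategy truthful, individually rational auction with nonnegative payments, and it earns its revenue. In \emph{Pandora's Box}, a policy adaptively opens boxes at known costs in $[0,1]$ and earns the best value seen minus the costs paid. In \emph{Optimal Stopping}, the values arrive in order, and a policy earns the value at which it stops. In all three we can take $B=n$.

\begin{theorem}\label{thm:hard}
Let $J,k\ge1$ be integers and $\epsilon=4^{-J}$. Let $\beta=10/J$ for Single-item Revenue Maximization and Optimal Stopping, and $\beta=20\cdot4^{-J}$ for Pandora's Box.
\begin{enumerate}
\item[(a)] If $\log_2n\ge49Jk$, every SQ $(\beta,\epsilon)$-learner has cost $\Omega(d^{k+1})$, even on normalized instances.
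\item[(b)] If $r\ge2J$, $n\ge J2^r$ and some $(\beta,\epsilon)$-learner runs in time $O(d^k)$, then $s(r)\le Ck\sqrt{rJ}$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

For a fixed exponent $k$, part (a) applies with $J=\Theta(\log n/k)$. If $s(r)=\Omega(r)$, part (b) rules out time $O(d^k)$ with $r=\Theta(k^2J)$ and $J=\Theta(\log n/k^2)$. So efficient learners have ratio $O(1/\log n)$ for revenue and stopping, and $n^{-\Omega(1)}$ for Pandora's Box. Constant ratios are excluded as soon as $s(r)/\sqrt r$ is unbounded.

Taking $J=10$ shows that additive error $4^{-10}$ requires SQ cost $d^{\Omega(\log n)}$. If $s(r)=\Omega(r)$, it requires time $d^{\Omega(\sqrt{\log n})}$. The next theorem gives the corresponding upper bounds.

\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item[(a)] For $\epsilon\le\frac12$, each of the three problems has a $(1,\epsilon)$-learner with running time and SQ cost $d^{O(\log(n/\epsilon)/\epsilon)}$.
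\item[(b)] Optimal Stopping has a $(1/(4\log_2n+16),\epsilon)$-learner with running time and SQ cost $\poly(n,d,1/\epsilon)$.
\item[(c)] Single-item Revenue Maximization has a $(1/(4J),4^{-J})$-learner that uses no samples.
\end{enumerate}
\end{theorem}

We prove the parts common to all three problems first.

\subsection{Strong Monotonicity}

The three problems are strongly monotone \citep{DHP,GHTZ}: if each $D_i$ stochastically dominates $E_i$, the standard optimal policy $\pi_E^*$ satisfies $\rew_D(\pi^*_E)\ge\opt(E)$. In particular, $\opt$ is monotone. Moreover, replacing each $y_i$ by $\max\{0,y_i-\Delta\}$ lowers $\opt$ by at most $\Delta$ (Appendix~\ref{app:regular}). Following \citet{GHZ}, we optimize against a dominated estimate.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
We may assume that $1/\epsilon$ is an integer. Apply Lemma~\ref{lem:moments} with $\delta=\epsilon/n$, and then Lemma~\ref{lem:tails} with $\zeta=\epsilon/n^2$ to each marginal of $D_x$. Play $\pi_E^*$ for the resulting product distribution $E$.

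If the moment estimates are accurate, $D_x$ dominates $E$, so the reward is at least $\opt(E)$. In turn, $E_i$ dominates the distribution obtained from the law of $\max\{0,y_i-2\epsilon\}$ by moving its top $4\zeta$ of mass to zero. Hence
\[
\opt(E)\ge\opt(D_x)-2\epsilon-8Bn\zeta\ge\opt(D_x)-10\epsilon .
\]
Inaccurate estimates cost at most $4B\delta=4\epsilon$ in expectation. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection{Rare High Values}

The hard instances are built from one gadget. A \emph{$(\gamma,p)$-spike} is a pair of distributions $(S^0,S^1)$ such that $S^0$ is supported on $[0,\gamma]$, while $S^1$ has mass $p$ at $1$ and is otherwise supported on $[0,\gamma]$. Its hidden bit decides whether a high value can occur at all.

\begin{lemma}\label{lem:spike}
Let $\gamma=2^{-a}$ for an integer $a\ge1$.
\begin{enumerate}
\item[(a)] For every $t\ge1$, some $(\gamma,2^{-(6a+12)t})$-spike has a normalized realization of degree $1$ over a scheme of order $t$.
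\item[(b)] For every $r\ge a$, some $(\gamma,2^{1-r})$-spike has a realization of degree $O(\sqrt{ra})$ over the $r$-parity scheme.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\cH_0$ and $\cH_1$ are the cosets $\mathcal C$ and $\mathcal C+w$ of a linear code over a field of characteristic $2$. We find a function $g$ with $g(0)=1$ and $0\le g\le\gamma$ on all other words of these cosets. Let $G(h)=g(h+u)$ for a uniform $u\in\cH_1$. Then $h+u$ is uniform on $\mathcal C$ if $h\in\cH_1$, and uniform on $\mathcal C+w$ if $h\in\cH_0$. So $G$ realizes a $(\gamma,1/|\mathcal C|)$-spike.

(a) Let $Q=16/\gamma^2$ and $\ell=(6t+4)/\gamma$. Draw a uniform $(3t+1)\times\ell$ matrix over $\mathbb F_Q$. Its first $3t$ rows span $\mathcal C$, and its last row is $w$. The probability that some $t$ columns of the first $3t$ rows are dependent is at most
\[
\binom\ell tQ^{-2t}\le(10e/\gamma)^tQ^{-2t}\le Q^{-t}.
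\]
Since $e/\gamma\le\sqrt Q$, the probability that some nontrivial combination of all rows has at least $\gamma\ell$ zeros is at most
\[
Q^{3t+1}\binom{\ell}{\gamma\ell}Q^{-\gamma\ell}\le Q^{3t+1}\Big(\frac{e}{\gamma Q}\Big)^{6t+4}\le Q^{-1}.
\]
Fix a matrix that avoids both events. Its rows are independent, so the cosets are disjoint and $|\mathcal C|=Q^{3t}$. Any $t$ coordinates are uniform on each coset. Let $g$ be the fraction of zero coordinates. Then $G(h)=\frac1\ell\sum_l\ind[h_l=u_l]$ is normalized and has degree $1$.

(b) Let $\mathcal C$ be the even strings. By \citet{BCWZ}, a real polynomial of degree $O(\sqrt{ra})$ approximates the indicator of the origin within $2^{-a-2}$ everywhere on $\{0,1\}^r$. Perturb its coefficients slightly to make them rational, divide by its value at the origin, and square the result. This gives $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
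Use a spike with $\gamma=4^{-J}=\epsilon$; note that $1/p$ is an integer. The next three subsections construct, for each problem, a family with $\beta\cdot\full-\epsilon>\blind$ on at most $J/p$ variables. We pad it with variables that are identically zero. Every marginal is a mixture of scaled spikes and constants, so the family inherits the realization.

For (a), use Lemma~\ref{lem:spike}(a) with $t=k+1$. Then $\log_2(J/p)\le J+(12J+12)(k+1)\le49Jk$. For (b), use Lemma~\ref{lem:spike}(b), which has degree $O(\sqrt{rJ})$ and $J/p\le J2^r$. Both claims now follow from Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Contextual Single-item Revenue Maximization}

There are $1/p$ bidders, each with her own $J$ scenario bits $b_{i1},\dots,b_{iJ}$. Exactly one of them equals $1$, at a uniformly random position $j_i$, independently across bidders. This independence ensures that the other bids reveal nothing about $j_i$. With probability $2^{-j}$, for $j=1,\dots,J$, the value of bidder $i$ is $2^{j-J}$ times a draw from $S^{b_{ij}}$. Otherwise it is zero. So her value is $2^{j_i-J}$ with probability $p2^{-j_i}$, and at most $\gamma$ otherwise.

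A seller who knows the scenario offers the prices $2^{j_i-J}$ in turn. The sale probabilities sum to at most $\frac12$, so each bidder is reached with probability at least $\frac12$. Each offer earns $p2^{-J}$ in expectation. Hence $\full\ge2^{-J-1}$.

Averaged over the scenario, the values are independent, and $\Pr[y_i=2^{j-J}]=p2^{-j}/J$. Thus $z\Pr[y_i\ge z]\le2p2^{-J}/J$ for every $z>\gamma$. Given the other bids, a truthful auction acts on bidder $i$ as a random posted price \citep{Myerson}. Prices up to $\gamma$ earn at most $\gamma$ in total, since only one item is sold. Therefore
\[
\blind\le\gamma+2\cdot2^{-J}/J\le3\cdot2^{-J}/J,\qquad\text{while}\qquad\beta\cdot\full-\epsilon\ge4\cdot2^{-J}/J .
\]

\begin{proof}[Proof of Theorem~\ref{thm:alg}(c)]
Run a second-price auction with a reserve drawn uniformly from $\{2^{-1},\dots,2^{-2J}\}$. If $\max_iy_i\ge4^{-J}$, one of these reserves lies between half the maximum and the maximum. So the revenue is at least $(\ex[\max_iy_i]-4^{-J})/(4J)$, and $\opt\le\ex[\max_iy_i]$.
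\end{proof}

\subsection{Contextual Pandora's Box}

There are $1/p$ boxes of cost $p/2$. Box $i$ has distribution $S^{b_i}$, and the bits are independent and uniform.

Averaged over the scenario, the boxes are independent, and each contains a $1$ with probability $p/2$. The reward of any policy is at most $\gamma+\sum_{i\text{ opened}}(\ind[y_i=1]-p/2)$. The decision to open a box is independent of its content, so $\blind\le\gamma$.

A player who knows the scenario opens boxes with $b_i=1$ until she finds a $1$. Her expected cost is half her probability of success. Hence
\[
\full\ge\tfrac12\big(1-(1-p/2)^{1/p}\big)\ge\tfrac12(1-e^{-1/2})>\tfrac16 ,
\]
and $\beta\cdot\full-\epsilon>2\gamma>\blind$.

\subsection{Contextual Optimal Stopping}

We adapt the classical hard instance for correlated values \citep{HillKertz}, in which the values grow geometrically until an unknown time. There are $J$ consecutive groups of $1/p$ variables. Each variable in group $j$ is $2^{j-J}$ times a draw from $S^{b_j}$. The scenario is $b_j=\ind[j\le j^*]$, where $\Pr[j^*=j]=2^{-j}$ for $1\le j\le J$, and $j^*=0$ otherwise.

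A player who knows $j^*\ge1$ waits for the value $2^{j^*-J}$. It appears with probability $1-(1-p)^{1/p}\ge\frac12$. So $\full\ge J2^{-J-1}$.

Now fix a policy, and let $\rho_j$ be the probability that it stops in group $j$ when $j^*=J$. It earns more than $\gamma$ only by stopping in a group $j\le j^*$. For every $j^*\ge j$, the first $j$ groups have the same distribution as for $j^*=J$. Since $\sum_j\rho_j\le1$,
\[
\blind\le\sup_\pi\Big(\gamma+\sum_j\rho_j\,2^{j-J}\Pr[j^*\ge j]\Big)\le\gamma+2^{1-J}\le3\cdot2^{-J}.
\]
On the other hand, $\beta\cdot\full-\epsilon\ge4\cdot2^{-J}$. This completes the proof of Theorem~\ref{thm:hard}.

The matching algorithm guesses the scale of the maximum from the means, as in moment-based stopping \citep{CCLVZ}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Fix the context. Let $\mu=\ex[\max_iy_i]\ge\opt$ and $Z=\sum_i\ex[y_i]$, so that $\mu\le Z\le n\mu$. Lemma~\ref{lem:moments} with $k=1$ gives $\hat Z$ with $|\hat Z-Z|\le\epsilon/4$, except with probability $\epsilon/2$. Choose a threshold $\theta$ uniformly from $\{2^{-j}\hat Z:0\le j\le\lceil\log_2n\rceil+2\}$, and stop at the first value that reaches it.

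If $\mu<\epsilon/2$, the additive term covers this context. Otherwise $\mu/2\le\hat Z\le2n\mu$, so one of the thresholds lies in $[\mu/4,\mu/2]$. Let $\rho$ be the probability of stopping with this threshold. The usual argument \citep{SC} bounds the reward from below by
\[
\rho\theta+(1-\rho)\sum_i\ex[\max\{0,y_i-\theta\}]\ \ge\ \rho\theta+(1-\rho)(\mu-\theta)\ \ge\ \mu/4 .
\]
There are at most $\log_2n+4$ thresholds, which gives the claim.
\end{proof}

\appendix

\section{Regularity of the Three Problems}\label{app:regular}

We first show that replacing each $y_i$ by $y'_i=\max\{0,y_i-\Delta\}$ lowers $\opt$ by at most $\Delta$. Given $y'_i>0$, put $\tilde y_i=\min\{1,y'_i+\Delta\}$. Given $y'_i=0$, draw $\tilde y_i$ from $D_i$ conditioned on $[0,\Delta]$, or use $0$ if this event has probability zero. Then $\tilde y\sim D$. For fixed random draws, $\tilde y_i$ is nondecreasing in $y'_i$ and at most $y'_i+\Delta$.

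Run the optimal policy for $D$ on $\tilde y$. In Optimal Stopping and Pandora's Box, the selected value drops by at most $\Delta$ and the costs are unchanged. For revenue, use Myerson's deterministic allocation rule. It remains monotone in $y'$, and the winner's threshold payment drops by at most $\Delta$.

Since $\lfloor y\rfloor_L\ge\max\{0,y-1/L\}$ and $\opt$ is monotone, the first regularity condition holds with $K=1$. For the second, compute the optimal policy for the given grid distribution by backward induction, by the reservation-value rule, or by Myerson's construction. Apply it to the rounded values. Its reward on $y$ is at least its reward on $\lfloor y\rfloor_L$.

\section{Examples of Moment Degrees}\label{app:examples}

The difference $P_r^0-P_r^1$ has generating polynomial $2^{1-r}(1-w)^r$. So the two distributions agree in their first $r-1$ moments and differ in the $r$-th. Let $P$ be the one that has mass $p=2^{1-r}$ at $1$. The other one, $P'$, is supported on $[0,1-1/r]$.

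\textbf{Polynomial utilities.} Choosing one of two unobserved values to maximize a polynomial utility of degree $r$ has $k^*=r$. Clearly $r$ moments suffice. Fewer do not, because $P\times P'$ and $P'\times P$ call for different choices.

\textbf{Optimal Stopping.} For $n=2$, it is optimal to stop if $y_1\ge\ex[y_2]$, so $k^*=1$. For $n=3$, let $y_1=1-1/r+p/(2r)$ and $y_3=1-1/r$ be constant, and let $y_2$ have law $P$ or $P'$. Continuing after $y_1$ is worth $1-1/r+p/r$ in the first case and $1-1/r$ in the second. Every policy therefore loses at least $p/(4r)$ in one of them. As $r$ is arbitrary, $k^*=\infty$.

\textbf{Pricing for a single buyer.} Let $\alpha=1/(8r)$. With probability $\alpha$ the value is $(1+y)/2$, where $y\sim P$ or $y\sim P'$. With probability $(1-\alpha p)/2$ it is $1$, and otherwise it is $\frac12$. The two resulting distributions share $r-1$ moments. The price $\frac12$ earns $\frac12$ under both. The price $1$ earns $(1+\alpha p)/2$ under the first and $(1-\alpha p)/2$ under the second. Prices in $(\frac12,1-\frac1{2r}]$ earn at most $(1-\frac1{2r})(\frac12+\alpha)<\frac12$, and all other prices are dominated by $\frac12$ or by $1$. So every policy earns at most $\frac12$ on average over the two cases, while the average optimum is $\frac12+\alpha p/4$. Hence $k^*=\infty$.

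\end{document}
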